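# Nearly Sharp Singular Value Bounds for CUR Decomposition and the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can $c$ columns and $r$ rows of a real $m\times n$ matrix capture its singular values? For every spectrum, we define numbers $\zeta_1\ge\zeta_2\ge\cdots$ from the roots of one explicit polynomial. For each $j$, every matrix with that spectrum has a CUR approximation, depending on $j$, whose $j$th singular value is at least $\zeta_j$. Conversely, if the singular vectors are uniformly random, then with high probability *every* choice of rows and columns gives a $j$th singular value between $\zeta_{j+h}$ and $\zeta_{j-h}$. Here $h=O(\sqrt{\ell\log 2\ell}\,\log(m+n))$ and $\ell=\max(c,r)$. Up to this shift of index, the result determines the worst case for every spectrum and shows that it equals the performance of Gaussian sketching. The same holds for the standard and modified Nyström methods. The converse rests on a new concentration inequality for the inertia of a randomly compressed symmetric matrix.

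For small oversampling, we give a condition under which one selection captures the $k$ leading singular values together. It is necessary up to a constant factor for worst-case tails and distinct leading singular values, in the limit of a large spectral gap. Finally, at any sufficiently small fixed relative accuracy, $k+O(1)$ rows and columns suffice for all $k$ if and only if the singular values halve within a bounded number of steps.

## 1 Introduction

The CUR decomposition approximates a matrix $\mathbf A$ by $\widetilde{\mathbf A}=\mathbf C\mathbf C^\dagger\mathbf A\mathbf R^\dagger\mathbf R$, where $\mathbf C$ holds $c$ of its columns and $\mathbf R$ holds $r$ of its rows. The Nyström method is its counterpart for kernel matrices. Most of the theory bounds a norm of $\mathbf A-\widetilde{\mathbf A}$; see the survey [11]. Principal component analysis and rank estimation also need the individual singular values of $\widetilde{\mathbf A}$ to be accurate.

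Anderson, Du, Mahoney, Melgaard, Wu and Gu [2] related this accuracy to spectral decay. With $\tau_j=\sigma_{p+1}/\sigma_j$ and $j\le p<\min(c,r)$, they proved

$$\sigma_j(\widetilde{\mathbf A})\ge\frac{\sigma_j\,(1-\tau_j^3\,\mathcal C_\Omega\mathcal C_\Psi)}{\sqrt{(1+\tau_j^2\mathcal C_\Omega^2)(1+\tau_j^2\mathcal C_\Psi^2)}}.\tag{1}$$

For their deterministic selection, $\mathcal C_\Omega^2$ has order $n/(\sqrt c-\sqrt p)^2$, and $\mathcal C_\Psi^2$ is the analogue for rows. They used such bounds to explain why $k+O(1)$ rows and columns often suffice at target rank $k$. However, (1) sees only two singular values and deteriorates with the dimensions. It leaves two questions open. What is the best guarantee for a given spectrum? For which spectra is constant oversampling really enough?

We answer the first question up to a shift of about $\sqrt\ell$ in the index $j$, with no assumption on the spectrum. The main step is a rigidity theorem: on a matrix with random singular vectors, all $\binom nc\binom mr$ selections produce nearly the same singular values. We answer the second question by an exact characterization.

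**Earlier work.** Rank-revealing factorizations capture singular values up to factors that grow with the dimension [13]. Gap bounds for Gaussian sketches appear in [12], and [18] compares ways of extracting eigenvalues from a given subspace. The subset selection bound behind $\mathcal C_\Omega$ was improved in [16, 21], and dimension-free residual bounds are given in [6, 9].

Our existence theorem uses the interlacing families of Marcus, Spielman and Srivastava [17]. They were applied to principal submatrices by Ravichandran [20] and to the residual of column selection by Cai, Xu and Xu [7]. We apply them to a matrix pencil that describes the singular values of $\widetilde{\mathbf A}$.

The converse needs a different tool. For the number of eigenvalues above a threshold, the standard rank argument bounds the probability of a deviation $u$ by $\exp(-\Omega(u^2/\ell))$ [5, 14]. Bounds of this strength describe most submatrices, as in [8], but do not survive a union bound over all of them. Local laws such as [15] assume a regular spectrum. We prove a tail of the form $\exp(-u^2/\mathrm{polylog})$ beyond the scale $\sqrt\ell\log n$, for every spectrum. This is the kind of decay computed in [19] for the Gaussian ensembles.

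## 2 Preliminaries

### 2.1 Notation

Let $\mathbf A\in\mathbb R^{m\times n}$ have rank $\rho$ and singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$. Put $\lambda_i=\sigma_i^2$, and $\lambda_X=\prod_{i\in X}\lambda_i$ for $X\subseteq[\rho]$. We write $e_j(\cdot)$ for the $j$th elementary symmetric polynomial. The numbers of positive and negative eigenvalues of a symmetric matrix are $n_+(\cdot)$ and $n_-(\cdot)$. A Gaussian matrix has independent $N(0,1)$ entries. The letter $\kappa$ denotes an absolute constant that may change from line to line. Operation counts refer to exact arithmetic.

### 2.2 The CUR Decomposition as a Pencil

Set

$$\mathbf K=\begin{pmatrix}\mathbf A^T\mathbf A&0\\0&\mathbf A\mathbf A^T\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}0&\mathbf A^T\mathbf A\mathbf A^T\\ \mathbf A\mathbf A^T\mathbf A&0\end{pmatrix}.\tag{2}$$

A *selection* $S$ consists of $c$ indices from the first block (columns) and $r$ from the second (rows), where $1\le c,r\le\rho$. It is *regular* if $\mathbf K_{SS}$ is nonsingular. In that case the roots of $\det(x\mathbf K-\mathbf B)_{SS}$ are called its *Ritz values*. Passing to orthonormal bases for the ranges of $\mathbf C$ and $\mathbf R^T$ shows that they are $\pm\sigma_j(\widetilde{\mathbf A})$ for $j\le\min(c,r)$, together with $|c-r|$ zeros.

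A *Gaussian sketch* forms $\widetilde{\mathbf A}$ from $\mathbf C=\mathbf A\mathbf G_1$ and $\mathbf R=\mathbf G_2^T\mathbf A$, where $\mathbf G_1\in\mathbb R^{n\times c}$ and $\mathbf G_2\in\mathbb R^{m\times r}$ are independent Gaussian matrices.

### 2.3 Notion of Optimality

Fix $m,n,c,r$ and the singular values. The best possible guarantee for the $j$th singular value is

$$\mathrm{OPT}_j=\inf_{\mathbf A}\ \max_S\ \sigma_j(\widetilde{\mathbf A}),$$

where the infimum runs over all $m\times n$ matrices with these singular values.

### 2.4 Known Results

Besides Gaussian concentration and the Efron–Stein inequality, we use three published facts. A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. In one variable this means that it is real-rooted.

**Fact 1** [4]. If the $\mathbf K_i$ are positive semidefinite and $\mathbf B$ is symmetric, then $\det(\sum_i z_i\mathbf K_i-\mathbf B)$ is stable or zero. Differentiating, or setting a variable to $0$, preserves this property.

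**Fact 2** [17]. Let $f,g$ have equal degree and positive leading coefficients, and let all their convex combinations be real-rooted. Then the $j$th largest root of $f+g$ lies between the $j$th largest roots of $f$ and $g$.

**Fact 3** [1]. Let $\mathbf X$ be a symmetric $q\times q$ matrix with density proportional to $\exp(-\operatorname{tr}\mathbf X^2/2)$. An interval $I$ contains at least $k$ eigenvalues of $\mathbf X$ with probability at most $(\kappa\sqrt q\,|I|)^k/k!$.

## 3 Theoretical Results

This section states the results. The proofs are in Appendices A–D.

### 3.1 Singular Value Bounds for Every Spectrum

Define

$$\chi(y)=\sum_{\substack{X,Y\subseteq[\rho]\\|X|=c,\ |Y|=r}}\lambda_X\lambda_Y\;y^{\min(c,r)-|X\cap Y|}\prod_{i\in X\cap Y}(y-\lambda_i).\tag{3}$$

**Theorem 1 (Root bound).** *The roots of $\chi$ are real and nonnegative. Write them as $\zeta_1^2\ge\dots\ge\zeta^2_{\min(c,r)}$ with $\zeta_j\ge0$. For every $\mathbf A$ and each $j\le\min(c,r)$, some selection satisfies*

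$$\sigma_j(\widetilde{\mathbf A})\ge\zeta_j .$$

*Given $j$ and $t\le\zeta_j$, a selection with $\sigma_j(\widetilde{\mathbf A})\ge t$ can be found deterministically in $\mathrm{poly}(m+n)$ operations.*

Set $\zeta_j=\infty$ for $j\le0$ and $\zeta_j=0$ for $j>\min(c,r)$. For a large enough absolute constant $\kappa$, let

$$\ell=\max(c,r),\qquad h=\big\lceil\kappa\sqrt{\ell\log 2\ell}\,\log(m+n)\big\rceil .$$

**Theorem 2 (Rigidity).** *Let $\mathbf A=\mathbf U\mathbf\Sigma\mathbf V^T$, where the singular values are arbitrary and $\mathbf U,\mathbf V$ are independent Haar orthogonal matrices. With probability at least $1-(m+n)^{-\ell}$, all selections and all $j\le\min(c,r)$ satisfy*

$$\zeta_{j+h}\le\sigma_j(\widetilde{\mathbf A})\le\zeta_{j-h}.\tag{4}$$

*In particular,*

$$\zeta_j\le\mathrm{OPT}_j\le\zeta_{j-h}.$$

*A Gaussian sketch of any fixed matrix with these singular values also satisfies (4) for all $j$, with at least the same probability.*

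For the Nyström method, let $\mathbf A$ be positive semidefinite with eigenvalues $\sigma_1\ge\dots\ge\sigma_n\ge0$. Let $J$ be a set of $\ell\le\rho$ indices, and put $\mathbf C=\mathbf A(:,J)$ and $\mathbf W=\mathbf A(J,J)$. Consider

$$\widetilde{\mathbf A}^{(0)}=\mathbf W,\qquad\widetilde{\mathbf A}^{(1)}=\mathbf C\mathbf W^\dagger\mathbf C^T,\qquad\widetilde{\mathbf A}^{(2)}=\mathbf C\mathbf C^\dagger\mathbf A\,\mathbf C\mathbf C^\dagger .$$

These are the principal submatrix, the standard Nyström approximation and the modified one.

**Theorem 3 (Nyström).** *Fix $a\in\{0,1,2\}$. The polynomial*

$$\sum_{X\subseteq[n],\,|X|=\ell}\ \prod_{i\in X}\sigma_i^{a}(x-\sigma_i)\qquad(\text{with }0^0=1)$$

*has real roots $\zeta_1\ge\dots\ge\zeta_\ell$. For each $j\le\ell$, some $J$ satisfies $\sigma_j(\widetilde{\mathbf A}^{(a)})\ge\zeta_j$. If the eigenvector matrix is Haar distributed, then (4) holds for $\widetilde{\mathbf A}^{(a)}$, for all $J$ and $j$, with probability at least $1-(2n)^{-\ell}$. Here $h$ is defined with $m=n$.*

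The case $a=1$, applied to $\mathbf A^T\mathbf A$, covers the column approximation $\mathbf C\mathbf C^\dagger\mathbf A$ of a general matrix.

### 3.2 Concentration of Inertia

The converse statements above follow from the next inequality, whose constants do not depend on $\mathbf H$.

**Theorem 4.** *Let $\mathbf H\in\mathbb R^{n\times n}$ be symmetric, let $\mathbf G\in\mathbb R^{n\times\ell}$ be Gaussian with $\ell\le n$, and put $\nu=n_+(\mathbf G^T\mathbf H\mathbf G)$. For all $u\ge0$,*

$$\Pr\Big(|\nu-\mathbb E\nu|>\kappa\sqrt\ell\,\log 2n+u\Big)\le4\exp\Big(-\frac{u^2}{\kappa\log 2n\,\log 2\ell}\Big).$$

The idea is that, at the level of distributions, a small full-rank translation of a Gaussian matrix can be replaced by a change of low rank. Inertia is insensitive to such a change, however badly $\mathbf H$ is scaled.

### 3.3 Spectral Gap Bounds with Little Oversampling

The selection in Theorem 1 depends on $j$, and the shift $h$ is too coarse when the singular values decay very quickly. The next results treat that regime, with one selection for all $j\le k$.

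Fix $k\le p\le\ell$ with $p<\rho$, and tolerances $\epsilon_1,\dots,\epsilon_k>0$. Define

$$T=\sum_{i>p}\sigma_i^2,\qquad w_j=\frac{T}{\epsilon_j\sigma_j^2},\qquad\Theta=\max_{j\le k}w_j+2\Big(\sum_{j\le k}w_j\Big)^{1/2}.$$

In the algorithm below, $a_i\in\mathbb R^\rho$ is the $i$th column of $\mathbf A$ in the basis of left singular vectors. Also $\mathbf\Lambda=\operatorname{diag}(\lambda_i)$ and $\mathbf E=\operatorname{diag}(1/\epsilon_1,\dots,1/\epsilon_k,0,\dots,0)$.

**Algorithm 1** GapSweep

1. Set $y=\big(\max_jw_j+(\sum_jw_j)^{1/2}\big)/T$, $\mathbf M=(\mathbf I-\mathbf E+y\mathbf\Lambda)^{-1}$ and $J=\emptyset$.
2. For $i=1,\dots,n$:
   - Compute $b=\mathbf Ma_i$, $\tau=y\,a_i^Tb$ and $\beta=y^2\sum_{l>i}(a_l^Tb)^2$.
   - If $\tau\ge1$ or $\beta>\tau(1-\tau)$, add $i$ to $J$ and set $\mathbf M\leftarrow\mathbf M-y\,bb^T/\tau$.
   - Otherwise set $\mathbf M\leftarrow\mathbf M+y\,bb^T/(1-\tau)$.
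3. Return $J$.

Given the SVD, this takes $O(n\rho^2)$ operations if $\sum_{l>i}a_la_l^T$ is maintained. It is a barrier method in the sense of [3], and its one-pass form is related to the online sparsifier of [10].

**Theorem 5 (Simultaneous bound).** *Let $0<\epsilon_1\le\dots\le\epsilon_k<1$, and suppose that $\Theta<\ell-p+1$. Applied to $\mathbf A$ and to $\mathbf A^T$, GapSweep returns at most $\ell$ columns and at most $\ell$ rows, and*

$$\sigma_j(\widetilde{\mathbf A})\ge(1-2\epsilon_j)\,\sigma_j\qquad\text{for all }j\le k.$$

**Theorem 6 (Converse).** *Fix $k\le p\le\ell$, values $\sigma_1>\dots>\sigma_p>0$, and $w_1,\dots,w_k>0$ with $\Theta\ge18(\ell-p+1)$. For every sufficiently small $T>0$, set $\epsilon_j=T/(w_j\sigma_j^2)$. There is a matrix with these leading singular values and tail $T$ such that every choice of at most $\ell$ columns, with any rows, has $\sigma_j(\widetilde{\mathbf A})<(1-2\epsilon_j)\sigma_j$ for some $j\le k$.*

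Now let $\sigma_1\ge\sigma_2\ge\dots>0$ be an infinite sequence. We say that *oversampling $s$ suffices at accuracy $\epsilon$* if the following holds for all $k\le\rho$. Every matrix with nonzero singular values $\sigma_1,\dots,\sigma_\rho$ has at most $k+s$ columns and $k+s$ rows for which $\sigma_j(\widetilde{\mathbf A})\ge(1-\epsilon)\sigma_j$ for all $j\le k$.

**Theorem 7 (Constant oversampling).** *There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, some finite oversampling suffices at accuracy $\epsilon$ if and only if there is a $d$ with $\sigma_{j+d}\le\sigma_j/2$ for all $j$. In that case $s=d\,(4+\lceil\log_4(2/\epsilon)\rceil)$ suffices, for every $\epsilon\in(0,1)$.*

### Discussion

On every matrix, well-chosen rows and columns capture any given singular value as well as a Gaussian sketch of the same size, up to the shift $h$. On a matrix with random singular vectors, no selection rule does better than the sketch by more than a shift $2h$.

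When $k=p$ and all the absolute tolerances $\epsilon_j\sigma_j^2$ are equal, the condition of Theorem 5 asks that they exceed $T/(\sqrt{\ell+1}-\sqrt p)^2$. This scale is familiar from dual-set sparsification [6]. Allowing a separate tolerance for each singular value is what removes the dependence on $k$ in Theorem 7.

## 4 Examples

After normalization, (3) is an expectation over independent random sets $X,Y$ with probabilities proportional to $\lambda_X$ and $\lambda_Y$. We use this form below.

### 4.1 A Large Gap

Fix $\sigma_1>\dots>\sigma_p$, let $p\le c,r<\rho$, and scale the remaining singular values toward zero. Put

$$\mu_c=\frac{e_{c-p+1}(\lambda_{p+1},\dots,\lambda_\rho)}{e_{c-p}(\lambda_{p+1},\dots,\lambda_\rho)}\le\frac T{c-p+1}.$$

The set $X$ misses a given $j\le p$ with probability $\mu_c/\lambda_j+O(T^2)$, and misses two such indices with probability $O(T^2)$. Expanding the simple root near $\lambda_j$ gives

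$$\zeta_j^2=\sigma_j^2-\mu_c-\mu_r+O(T^2).$$

For $c=r=p+1$, the first-order loss is at most $T$. The corresponding loss in (1) has order $p(m+n)\sigma_{p+1}^2$.

### 4.2 Slow Decay

For slowly decaying spectra, the shift $h$ rarely affects the value. We first check that $\zeta_j\ge\sigma_j/\rho^2$. By (3),

$$E_j:=e_j(\zeta_1^2,\zeta_2^2,\dots)=\sum_{|Z|=j}\lambda_Z\Pr(Z\subseteq X)\Pr(Z\subseteq Y).$$

If $|Z|=j-1$, the smallest index $i\notin Z$ has $\lambda_i\ge\lambda_j$. Given $Z\subseteq X$, it is the most likely further element of $X$, so it belongs to $X$ with probability at least $1/\rho$. The same holds for $Y$. Each $j$-set arises in this way at most $j$ times, so $E_j\ge\lambda_jE_{j-1}/(j\rho^2)$. Since also $E_j\le\rho\,\zeta_j^2E_{j-1}$, the claim follows.

Next, $\sum_{h<j\le k}\log(\zeta_{j-h}/\zeta_j)\le h\log(\zeta_1/\zeta_k)$, and $\zeta_1\le\sigma_1$ by Theorem 1. For every $\eta>0$, Theorem 2 therefore gives

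$$\zeta_j\le\mathrm{OPT}_j\le e^{\eta}\zeta_j$$

for all but at most $h\big(1+\eta^{-1}\log(\rho^2\sigma_1/\sigma_k)\big)$ of the indices $j\le k\le\min(c,r)$. For example, take $\sigma_i=i^{-\alpha}$, $c=r=\ell\to\infty$ and $m,n\le\ell^{O(1)}$. Then $\mathrm{OPT}_j=(1+o(1))\zeta_j$ for all but $o(\ell)$ indices.

### 4.3 Geometric Decay

For $\sigma_i=2^{-i}$, Theorem 7 gives relative accuracy $\epsilon$ with $k+4+\lceil\log_4(2/\epsilon)\rceil$ rows and columns, in any dimension. To reach the same conclusion from (1) with the deterministic selection of [2], the oversampling must grow like $\log(m+n)$.

## 5 Conclusion

The roots of (3) describe the worst-case singular values of the best CUR approximation for every spectrum, up to an index shift of $\sqrt\ell$ times logarithmic factors. Analogous polynomials describe the Nyström method. Constant oversampling captures the leading singular values to high relative accuracy at every rank exactly when the decay is uniformly geometric. We do not know whether matrices other than random ones allow a smaller shift in the bound on $\mathrm{OPT}_j$.

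## Appendix A: Proof of Theorem 1

We work with any symmetric pencil in which $\mathbf K\succeq0$ and $\ker\mathbf K\subseteq\ker\mathbf B$. The indices form one or two groups, and a selection takes a prescribed number from each.

**Lemma 8.** *Suppose a regular selection exists. Then $q(x)=\sum_S\det(x\mathbf K-\mathbf B)_{SS}$ is real-rooted. For each $j$, some regular selection has $j$th largest Ritz value at least the $j$th largest root of $q$. Some regular selection has it at most that root.*

*Proof.* A null vector of $\mathbf K_{SS}$, extended by zeros, lies in $\ker\mathbf K\subseteq\ker\mathbf B$. So irregular selections contribute zero. Regular ones contribute polynomials of a common degree with positive leading coefficients.

Suppose that some indices have been accepted and some rejected. Let $q'$ be the sum over the selections consistent with these decisions, and assume $q'\ne0$. For an undecided index $i$, split $q'=q_{\rm in}+q_{\rm out}$ according to whether $i\in S$.

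Delete the rejected indices. Let $\mathbf Z$ be diagonal, with $0$ at accepted indices, $z$ at undecided indices of the first group, and $w$ at those of the second. Multiply its $i$th entry by $\alpha>0$. By Fact 1,

$$\det(x\mathbf K-\mathbf B+\mathbf Z)=\sum_{F}\det(x\mathbf K-\mathbf B)_{FF}\prod_{l\notin F}\mathbf Z_{ll}$$

is stable, where $F$ runs over all subsets of the remaining indices. Suppose that $a$ and $b$ more indices must be rejected from the two groups. The coefficient of $z^aw^b$ is then $q_{\rm in}+\alpha q_{\rm out}$, and it is real-rooted by Fact 1.

If both parts are nonzero, Fact 2 places the $j$th root of $q'$ between their $j$th roots. If one part is zero, the other equals $q'$. Thus we can decide $i$ without decreasing the $j$th root, or alternatively without increasing it. Deciding all indices in turn proves the lemma. ∎

For the pencil (2), $q$ is the coefficient of $z^cw^r$ in

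$$\det\big(\mathbf I+\operatorname{diag}(z\mathbf I_n,w\mathbf I_m)(x\mathbf K-\mathbf B)\big).$$

This determinant is unchanged by orthogonal transformations of $\mathbf A$ on either side, so we may take $\mathbf A$ diagonal. An index chosen on one side only contributes the factor $x\lambda_i$. An index chosen on both sides contributes $\lambda_i^2(x^2-\lambda_i)$. Hence $q(x)=x^{|c-r|}\chi(x^2)$, and Lemma 8 gives the first two claims of Theorem 1.

For the algorithm, $q_{\rm in}$ and $q_{\rm out}$ are coefficients of determinants in three variables, so interpolation computes them in polynomial time. At each step, keep a nonzero part that has at least $j$ roots in $[t,\infty)$. Descartes' rule of signs counts these roots exactly, because the polynomials are real-rooted. ∎

## Appendix B: Proof of Theorem 4

Call a measurable $f:\mathbb R^{n\times\ell}\to\mathbb R$ *rank-Lipschitz* if $|f(\mathbf Z)-f(\mathbf Z')|\le\operatorname{rank}(\mathbf Z-\mathbf Z')$. Translating, scaling or orthogonally transforming the argument preserves this property. Any two values of such a function differ by at most $\ell$.

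### B.1 Translations Cost Little Rank

**Lemma 9.** *For every rank-Lipschitz $f$ and every fixed $\mathbf\Delta$,*

$$|\mathbb Ef(\mathbf G+\mathbf\Delta)-\mathbb Ef(\mathbf G)|\le L\|\mathbf\Delta\|_F+b,\qquad L=\kappa\sqrt{\log2\ell},\quad b=\kappa\log^22\ell .$$

*Proof.* First let $\mathbf\Delta$ equal $\delta\mathbf I_q$ on a $q\times q$ block and zero elsewhere, with $\delta>0$. Condition on all of $\mathbf G$ except the symmetric part $\mathbf X$ of that block. Then $\mathbf X$ has the law in Fact 3.

Let $N$ be the largest number of eigenvalues of $\mathbf X$ in a closed interval of length $\delta$. Sort the eigenvalues and divide them into $N$ classes by index modulo $N$. The values $\alpha_i$ within one class are more than $\delta$ apart, so we may define a real vector $v$ by

$$v_i^2=\delta\prod_{l\ne i}\Big(1-\frac{\delta}{\alpha_i-\alpha_l}\Big)>0 .$$

The characteristic polynomial of $\operatorname{diag}(\alpha)+vv^T$ agrees with $\prod_l(x-\alpha_l-\delta)$ at every $\alpha_i$. Both are monic, so they are equal.

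Let $\mathbf D$ be the diagonal matrix of all eigenvalues of $\mathbf X$. Combining the classes gives a symmetric $\mathbf F$ of rank at most $N$ such that $\mathbf D+\mathbf F$ has the spectrum of $\mathbf D+\delta\mathbf I$. Let $\mathbf O$ be an independent Haar orthogonal matrix. Then $\mathbf O\mathbf D\mathbf O^T$ has the law of $\mathbf X$, and $\mathbf O(\mathbf D+\mathbf F)\mathbf O^T$ has the law of $\mathbf X+\delta\mathbf I$. Therefore

$$|\mathbb Ef(\mathbf G+\mathbf\Delta)-\mathbb Ef(\mathbf G)|\le\mathbb EN\le\kappa(\delta\sqrt q+\log2q).\tag{5}$$

To justify the last inequality, we may assume $\delta\ge q^{-1/2}$, since $N$ increases with $\delta$. By Markov's inequality, the spectrum lies in $[-q^2,q^2]$ except with probability $q^{-2}$. There are $O(q^3)$ intervals of length $2\delta$ such that each subinterval of $[-q^2,q^2]$ of length at most $\delta$ lies in one of them. By Fact 3, with probability at least $1-1/q$, none of them contains more than $\kappa(\delta\sqrt q+\log 2q)$ eigenvalues. Since $N\le q$ always, (5) follows.

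For general $\mathbf\Delta$, we may assume that $\|\mathbf\Delta\|_F<\ell$ and, by the SVD, that $\mathbf\Delta$ is diagonal and nonnegative. Binary expansion of its entries gives

$$\mathbf\Delta=\sum_t2^t\mathbf\Pi_t+\mathbf\Delta'.$$

Here $t$ takes $O(\log2\ell)$ integer values, $\mathbf\Pi_t$ is a diagonal $0/1$ matrix of rank $q_t$, and $\|\mathbf\Delta'\|_F\le1/\ell$. Moreover, $\sum_t4^tq_t\le\|\mathbf\Delta\|_F^2$.

Apply (5) to one term at a time, with $f$ translated by the earlier terms. By Cauchy–Schwarz, the total change is at most

$$\kappa\sum_t\big(2^t\sqrt{q_t}+\log2\ell\big)\le\kappa\sqrt{\log2\ell}\,\|\mathbf\Delta\|_F+\kappa\log^22\ell .$$

Translation by $\mathbf\Delta'$ changes the law by at most $1/\ell$ in total variation, so it changes the mean by at most $1$. ∎

### B.2 A Linearization with Few Small Eigenvalues

Assume for now that $\mathbf H$ is invertible, and set

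$$\mathbf M(\mathbf G)=\begin{pmatrix}-\mathbf H^{-1}&\mathbf G\\\mathbf G^T&0\end{pmatrix}.$$

The Schur complement of the first block is $\mathbf W=\mathbf G^T\mathbf H\mathbf G$. Inertia is additive, so

$$\nu=n_+(\mathbf M(\mathbf G))-n_-(\mathbf H).\tag{6}$$

Multiplying $\mathbf H$ by a positive constant does not change $\nu$.

**Lemma 10.** *After a deterministic positive rescaling of $\mathbf H$, the expected number of eigenvalues of $\mathbf M(\mathbf G)$ in $[-\eta,\eta]$ is at most $9\sqrt\ell$, where $\eta=(2n)^{-\kappa}$.*

*Proof.* The determinant of $\mathbf W$ is a nonzero polynomial in $\mathbf G$, so $\mathbf W$ is invertible almost surely. Then

$$\mathbf M^{-1}=\begin{pmatrix}-\mathbf Y&\mathbf X\\\mathbf X^T&\mathbf W^{-1}\end{pmatrix},\qquad\mathbf X=\mathbf H\mathbf G\mathbf W^{-1},\quad\mathbf Y=\mathbf H-\mathbf H\mathbf G\mathbf W^{-1}\mathbf G^T\mathbf H .$$

Fix a unit vector $x\in\mathbb R^\ell$ and put $g=\mathbf Gx$. Define $\mathbf Y_x$ like $\mathbf Y$, using the restriction of $\mathbf G$ to $x^\perp$. It is independent of $g$, and it is nonzero because its rank is at least $n-\ell+1$. With $d=g^T\mathbf Y_xg$, block elimination gives

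$$x^T\mathbf W^{-1}x=\frac1d,\qquad\mathbf Xx=\frac{\mathbf Y_xg}d,\qquad\mathbf Y=\mathbf Y_x-\frac{\mathbf Y_xgg^T\mathbf Y_x}d .$$

Diagonalize $\mathbf Y_x$, and condition on all coordinates of $g$ except the one belonging to an eigenvalue of largest modulus. A $\chi_1^2$ variable lies in a given interval of length $2\delta$ with probability at most $2\sqrt\delta$. Hence $\Pr(|d|\le\delta\|\mathbf Y_x\|_2)\le2\sqrt\delta$. Also $\Pr(\|g\|^2>1/\delta)\le n\delta$. For $\delta<1$, outside these two events we have

$$\|\mathbf Xx\|\le\delta^{-3/2},\qquad\|\mathbf Y\|_2\,|x^T\mathbf W^{-1}x|\le2\delta^{-3}.$$

Apply this to the coordinate vectors and their normalized pairwise sums, with $\delta=(2n)^{-\kappa}$. For some $\Gamma=(2n)^{\kappa}$, with probability at least $0.9$,

$$\|\mathbf X\|_2\le\Gamma\qquad\text{and}\qquad\|\mathbf Y\|_2\|\mathbf W^{-1}\|_2\le\Gamma .$$

Both inequalities are invariant under rescaling $\mathbf H$. Rescale it so that $1$ is a median of $\|\mathbf W^{-1}\|_2$. Then each of $\mathbf X$, $\mathbf Y$ and $\mathbf W^{-1}$, taken separately, has norm at most $\Gamma$ with probability at least $0.4$.

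For any one of these blocks, let $N$ count its singular values above $\Gamma$. Resampling a column of $\mathbf G$ changes $\mathbf M^{-1}$ by rank at most $2$, and hence changes $N$ by at most $2$. The Efron–Stein inequality gives $\operatorname{Var}N\le2\ell$. Since $\Pr(N=0)\ge0.4$, it follows that $\mathbb EN\le\sqrt{5\ell}$.

Remove the large singular values from each of the four blocks. This writes $\mathbf M^{-1}$ as a matrix of norm at most $2\Gamma$ plus a matrix of expected rank at most $4\sqrt{5\ell}<9\sqrt\ell$. Take $\eta=1/(3\Gamma)$. ∎

### B.3 A Martingale over Scales

Rescale $\mathbf H$ as in Lemma 10, and define

$$f(\mathbf Z)=n_+(\mathbf M(\mathbf Z)+\eta\mathbf I)-n_-(\mathbf H)\ge0 .$$

A rank-one change of $\mathbf Z$ adds to $\mathbf M$ a matrix with one positive and one negative eigenvalue. So $f$ is rank-Lipschitz. By (6) and Lemma 10,

$$\mathbb Ef(\mathbf G)\le\mathbb E\nu+9\sqrt\ell,\qquad\nu(\mathbf Z)\le f(\mathbf Z')\ \text{ if }\|\mathbf Z-\mathbf Z'\|_2\le\eta.\tag{7}$$

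Choose an integer $D=O(\log2n)$ with $2^{-D/2}\le\eta/(6n)$. Using independent Gaussian matrices, write

$$\mathbf G=\mathbf S_D+2^{-D/2}\mathbf G_\infty,\qquad\mathbf S_i=\sum_{a=1}^i2^{-a/2}\mathbf G_a .$$

Let $f_i=\mathbb E[f(\mathbf G)\mid\mathbf G_1,\dots,\mathbf G_i]$. The part of $\mathbf G$ not yet revealed after step $i$ has entries of variance $2^{-i}$. Given the past, we therefore have $f_i=\phi(\mathbf G_i)$, where

$$\phi(\mathbf Z)=\mathbb E_{\mathbf G'}f\big(\mathbf S_{i-1}+2^{-i/2}(\mathbf Z+\mathbf G')\big).$$

Lemma 9 gives $|\phi(\mathbf Z)-\phi(\mathbf Z')|\le L\|\mathbf Z-\mathbf Z'\|_F+b$. The function $\inf_{\mathbf Z'}\{\phi(\mathbf Z')+L\|\mathbf Z-\mathbf Z'\|_F\}$ is thus $L$-Lipschitz and lies between $\phi-b$ and $\phi$. Gaussian concentration yields, for $\theta\ge0$,

$$\mathbb E\big[e^{\theta(f_i-f_{i-1})}\mid\mathbf G_1,\dots,\mathbf G_{i-1}\big]\le e^{\theta b+\theta^2L^2/2}.$$

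Iterating this bound and optimizing over $\theta$ gives

$$\Pr(f_D>\mathbb Ef+Db+u)\le e^{-u^2/(2DL^2)}.$$

A Gaussian $n\times\ell$ matrix has Frobenius norm above $3n$ with probability at most $e^{-n^2}$. If $\|\mathbf G_\infty\|_F\le3n$, then (7) gives $f_D\ge(1-e^{-n^2})\,\nu(\mathbf G)\ge\nu(\mathbf G)-1$. Therefore

$$\Pr\big(\nu>\mathbb E\nu+9\sqrt\ell+1+Db+u\big)\le e^{-u^2/(2DL^2)}+e^{-n^2}.$$

Only $u\le\ell$ matters, and then the second term is at most the first. Also $Db\le\kappa\sqrt\ell\log2n$ and $DL^2\le\kappa\log 2n\log 2\ell$. This proves the upper tail. Replacing $\mathbf H$ by $-\mathbf H$ replaces $\nu$ by $\ell-\nu$ almost surely, which proves the lower tail.

For singular $\mathbf H$, apply the result to $\mathbf H-\delta\mathbf I$ and let $\delta\downarrow0$. The counts converge pointwise to $\nu$, so bounded convergence and Fatou's lemma finish the proof. ∎

## Appendix C: Proofs of Theorems 2 and 3

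**Two blocks.** Let $\mathbf H$ be symmetric on $\mathbb R^n\oplus\mathbb R^m$. For independent Gaussian $\mathbf G_1\in\mathbb R^{n\times c}$ and $\mathbf G_2\in\mathbb R^{m\times r}$, put $\mathbf G=\operatorname{diag}(\mathbf G_1,\mathbf G_2)$ and $\nu=n_+(\mathbf G^T\mathbf H\mathbf G)$. Let $t$ and $\pi$ be the deviation and the probability bound in Theorem 4, with $m+n$ in place of $n$ and $\ell=\max(c,r)$.

Suppose first that the diagonal blocks of $\mathbf H$ are invertible. Condition on $\mathbf G_2$ and take a Schur complement. Then $\nu$ equals a constant plus $n_+(\mathbf G_1^T\mathbf H'\mathbf G_1)$, where

$$\mathbf H'=\mathbf H_{11}-\mathbf H_{12}\mathbf G_2(\mathbf G_2^T\mathbf H_{22}\mathbf G_2)^{-1}\mathbf G_2^T\mathbf H_{21}.$$

Theorem 4 holds for every $\mathbf H'$. So resampling $\mathbf G_1$ changes $\nu$ by more than $2t$ with probability at most $2\pi$. The same is true for $\mathbf G_2$. An independent copy $\nu'$ therefore satisfies

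$$\Pr(|\nu-\nu'|>4t)\le4\pi.$$

Taking limits of $\mathbf H-\delta\mathbf I$ extends this to all $\mathbf H$. By Fubini's theorem, there is a deterministic $\nu_0$ with

$$\Pr(|\nu-\nu_0|>4t)\le4\pi.\tag{8}$$

**All selections.** Fix a selection. In the bases of singular vectors, its two coordinate subspaces are independent and uniformly distributed. They have the same law as the ranges of $\mathbf G_1$ and $\mathbf G_2$, and the selection is regular almost surely.

Its numbers of Ritz values strictly above and strictly below $\zeta_i$ are $n_+\big(\pm(\mathbf B-\zeta_i\mathbf K)_{SS}\big)$. Both counts satisfy (8), with centers that do not depend on $S$.

There are at most $(m+n)^{2\ell}$ selections and at most $2\ell$ counts for each. Take $u=\kappa\sqrt{\ell\log2\ell}\log(m+n)$ and $h\ge8t$. A union bound shows that, with probability at least $1-(m+n)^{-\ell}$, each count differs by at most $h$ between any two selections.

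**Locating the counts.** Lemma 8 holds for every realization of $\mathbf A$. It supplies a selection with at most $i-1$ Ritz values above $\zeta_i$. On the event just described, every selection then has at most $i-1+h$ such values. Thus $\sigma_{i+h}(\widetilde{\mathbf A})\le\zeta_i$.

Lemma 8 also supplies a selection with at least $i$ Ritz values in $[\zeta_i,\infty)$. Every selection then has at least $i-h$ of them, so $\sigma_{i-h}(\widetilde{\mathbf A})\ge\zeta_i$ for $i>h$. This proves (4), and with Theorem 1 it gives the bounds on $\mathrm{OPT}_j$.

The singular values of a Gaussian sketch of a fixed matrix have the same law as those of one fixed selection above. This completes the proof of Theorem 2. ∎

**The Nyström method.** Use one group of indices and the pencil $\mathbf K=\mathbf A^a$, $\mathbf B=\mathbf A^{a+1}$. For a regular $J$, the Ritz values are the eigenvalues of

$$\mathbf W,\qquad\mathbf W^{-1}\mathbf C^T\mathbf C,\qquad(\mathbf C^T\mathbf C)^{-1}\mathbf C^T\mathbf A\mathbf C$$

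for $a=0,1,2$, respectively. These are the $\ell$ largest eigenvalues of $\widetilde{\mathbf A}^{(a)}$. The sum of the principal $\ell\times\ell$ minors of $\mathbf A^a(x\mathbf I-\mathbf A)$ is the polynomial in Theorem 3. Lemma 8 and the preceding argument, with one block, prove the theorem. ∎

## Appendix D: Proofs of Theorems 5–7

### D.1 Proof of Theorem 5

We show that GapSweep maintains two invariants. Just before step $i$, let $\mathcal S$ be the orthogonal complement of the accepted vectors.

- The form $\mathbf I-\mathbf E+y\sum_{l\ge i}a_la_l^T$ is positive definite on $\mathcal S$. The matrix $\mathbf M$ is the inverse of its compression to $\mathcal S$, extended by zero.
- The potential $\Psi=|J|+y\sum_{l\ge i}a_l^T\mathbf Ma_l$ is less than $\ell+1$.

Initially the form is $\mathbf I-\mathbf E+y\mathbf\Lambda$, which is positive definite because $yT>\max_jw_j$. Also

$$\Psi\le\sum_{j\le k}\Big(1+\frac{w_j}{yT-w_j}\Big)+(p-k)+yT\le p+\Theta<\ell+1 .$$

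Acceptance occurs only when $\tau>0$. Its update gives the inverse of the compression to $\mathcal S\cap a_i^\perp$. It changes $\Psi$ by $1-\tau-\beta/\tau\le0$.

Rejection occurs only when $\tau<1$, so removing $y\,a_ia_i^T$ preserves positive definiteness. Its update is the Sherman–Morrison formula. It changes $\Psi$ by $-\tau+\beta/(1-\tau)\le0$.

At the end, $|J|\le\ell$ and $\mathbf E\preceq\mathbf I$ as forms on $\mathcal S$. Let $\mathbf P=\mathbf C\mathbf C^\dagger$, and let $\mathbf U_k$ hold the $k$ leading left singular vectors. The last inequality is equivalent to

$$\mathbf U_k^T(\mathbf I-\mathbf P)\mathbf U_k\preceq\operatorname{diag}(\epsilon_1,\dots,\epsilon_k).$$

Take a unit vector $u\in\mathbb R^k$ supported on the first $j$ coordinates, and set $x=\mathbf P\mathbf U_k(\mathbf U_k^T\mathbf P\mathbf U_k)^{-1}u$. Then $x$ lies in the range of $\mathbf C$, with $\mathbf U_k^Tx=u$ and $\|x\|^2\le1/(1-\epsilon_j)$. Its part orthogonal to $\mathbf U_k$ has squared norm at most $\epsilon_j/(1-\epsilon_j)$.

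The row selection gives an analogous vector $z$ in the range of $\mathbf R^T$. We may assume $\epsilon_j\le1/2$, since otherwise there is nothing to prove. Then

$$\frac{\|\widetilde{\mathbf A}z\|}{\|z\|}\ge\frac{x^T\mathbf Az}{\|x\|\|z\|}\ge(1-\epsilon_j)\Big(\sigma_j-\frac{\epsilon_j\,\sigma_{k+1}}{1-\epsilon_j}\Big)\ge(1-2\epsilon_j)\sigma_j .$$

The map $u\mapsto z$ is linear and injective, so the minimax principle finishes the proof. This last estimate has the same structure as (1). ∎

### D.2 Proof of Theorem 6

Put $u=\ell-p+1$. We construct a square matrix $\mathbf A=\mathbf\Sigma\mathbf V^T$ whose last $n-p$ squared singular values all equal $T/(n-p)$. Let $v_1,\dots,v_p$ be its leading right singular vectors, and let $\mathbf N$ project onto their orthogonal complement. Write $\mathbf e_i$ for the coordinate vectors, and call $i$ *essential* if $\mathbf N\mathbf e_i=0$.

Adding columns or rows cannot decrease the singular values of $\widetilde{\mathbf A}$. So it suffices to treat $\mathbf P\mathbf A$, where $\mathbf P$ projects onto exactly $\ell$ columns. Let $D$ be the set of omitted indices.

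The matrix $\mathbf A^T(\mathbf I-\mathbf P)\mathbf A$ vanishes outside $D\times D$, where it equals $\big((\mathbf A^T\mathbf A)^{-1}_{DD}\big)^{-1}$. If $\mathbf N_{DD}$ is invertible, perturbation of simple eigenvalues gives

$$\sigma_j^2-\sigma_j(\mathbf P\mathbf A)^2=\gamma_jT+O(T^2),\qquad\gamma_j=\frac{v_j(D)^T\mathbf N_{DD}^{-1}v_j(D)}{n-p}.\tag{9}$$

Since $(1-2\epsilon_j)^2\ge1-4\epsilon_j$, the tolerance for $j$ fails for small $T$ whenever $\gamma_j>4/w_j$. We arrange this, for some $j\le k$, for every $D$ that contains no essential index.

*Case 1: some $w_j\ge8u$.* Take $n=p-1+2u$. Let $v_j$ be constant on $2u$ coordinates, and let the other leading vectors be the remaining coordinate vectors. If $D$ has no essential index, it consists of $u$ coordinates in the support of $v_j$. Then $\gamma_j=1/(2u-1)>4/w_j$.

*Case 2: all $w_j<8u$.* Now $\Theta\ge18u$ gives $\sum_jw_j>25u^2$. Greedily partition $[k]$ into $u$ groups $g$, each of total weight $W_g>16u$. Take $n=p+u=\ell+1$, with one extra coordinate vector $f_g$ for each group. Define

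$$z_g=\sum_{j\in g}\sqrt{w_j/W_g}\,\mathbf e_j,\qquad v_j=\mathbf e_j+z_g(j)(f_g-z_g)\quad(j\in g),$$

and put $v_j=\mathbf e_j$ for $k<j\le p$. These vectors are orthonormal, being images of coordinate vectors under the reflections that exchange $f_g$ and $z_g$. We have $\mathbf N=\sum_gz_gz_g^T$, so only the indices in $[k]$ are inessential. For $D=\{j\}$ with $j\in g$,

$$\gamma_j=\frac{(1-w_j/W_g)^2}{u\,w_j/W_g}\ge\frac{W_g}{4uw_j}>\frac4{w_j}.$$

In both cases, rotate $v_1,\dots,v_p$ slightly within their span, so that $v_1(i)\ne0$ at every essential index $i$. This preserves $\mathbf N$ and the finitely many strict inequalities above.

Now suppose $D$ contains an essential index $i$. All selected columns are orthogonal to $\mathbf A^{-T}\mathbf e_i$. This vector is independent of $T$, is supported on the first $p$ coordinates, and has a nonzero first coordinate. Since $\sigma_1$ is simple, $\sigma_1(\mathbf P\mathbf A)$ stays bounded away from $\sigma_1$ as $T\to0$. The tolerance for $j=1$ therefore fails. ∎

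### D.3 Proof of Theorem 7

**Sufficiency.** Put $a=\lceil\log_4(2/\epsilon)\rceil$, $p=k+ad$ and $\epsilon_j=\epsilon/2$. If $\rho\le p$, select bases of the column and row spaces. Otherwise,

$$T\le\tfrac{4d}3\,4^{-a}\sigma_k^2,\qquad\sum_{j\le k}\sigma_j^{-2}\le\tfrac{4d}3\,\sigma_k^{-2}.$$

Hence $\max_jw_j\le4d/3$ and $\sum_jw_j\le(4d/3)^2$, so $\Theta\le4d$. Theorem 5 applies with $\ell=p+4d$.

**A hard block.** There is an absolute integer $b$ with the following property. Let $N=bq$, and take any $N$ values in $[\sigma/4,\sigma]$. Some $N\times N$ matrix $\mathbf F$ with these singular values has $\|\widetilde{\mathbf F}\|_2\le\sigma/2$ for every choice of at most $2q$ rows and $2q$ columns.

To see this, take $\mathbf F=\mathbf\Sigma\mathbf V^T$ with $\mathbf V$ Haar distributed. Maximizing over unit vectors with at most $2q$ nonzero entries,

$$\|\widetilde{\mathbf F}\|_2\le\max_{x,z}\frac{(\mathbf Fx)^T\mathbf F(\mathbf F^Tz)}{\|\mathbf Fx\|\,\|\mathbf F^Tz\|}\le\frac{16}{\sigma^2}\max_{x,z}\,x^T\mathbf V\mathbf\Sigma^3z .$$

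For fixed $x,z$, the last bilinear form exceeds $\sigma^3/64$ with probability at most $\exp(-N/(2\cdot64^2))$, by concentration on the sphere. Its maximum is at most twice the maximum over $1/4$-nets on each pair of supports. These nets have at most $\binom N{2q}^29^{4q}\le e^{\kappa q\log b}$ pairs in total. For large $b$, a union bound proves the claim.

**Necessity.** Put $\theta=2^{-1/b}$ and $\epsilon_0=(1-\theta)/2$. Suppose that no $d$ exists. Given $s$, set $q=s+1$ and $N=bq$. Let $i$ be the smallest index with $\sigma_{i+N}>\sigma_i/2$.

Go through $i,i-q,i-2q,\dots$, and stop at the first index $k$ with $k\le q$ or $\sigma_k\le\theta\sigma_{k-q}$. This takes fewer than $b$ steps, since otherwise $\sigma_i>\sigma_{i-N}/2$ would contradict the choice of $i$. Hence $\sigma_i\ge\sigma_k/2$, and $\sigma_k,\dots,\sigma_{k+N-1}$ lie in $[\sigma_k/4,\sigma_k]$.

Let $\mathbf F$ be a hard block with these singular values, and take

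$$\mathbf A=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1})\oplus\mathbf F.$$

Choose at most $k+s$ rows and $k+s$ columns. Then $\widetilde{\mathbf A}$ is block diagonal, and there are two possibilities.

- At most $2q$ rows and at most $2q$ columns come from $\mathbf F$. Then $\sigma_k(\widetilde{\mathbf A})\le\sigma_k/2$.
- More than $2q$ rows or more than $2q$ columns come from $\mathbf F$. Then $k>q$, and the first block of $\widetilde{\mathbf A}$ has rank less than $k-q$. So $\sigma_{k-q}(\widetilde{\mathbf A})\le\sigma_k\le\theta\sigma_{k-q}$.

In both cases accuracy $\epsilon_0$ fails, and $s$ was arbitrary. ∎
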